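\documentclass[10pt, leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pf}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tY}{\widetilde{Y}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title[The semimartingale property for reflected BSVIEs]{The semimartingale property for reflected backward stochastic Volterra integral equations and related stopping problems}
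\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the solution of a one-dimensional reflected backward stochastic Volterra integral equation driven by a Brownian motion $W$ is a semimartingale. Let the driver be of the form $f(s,y)$ and the terminal condition of the form $h(X(t))$, where $X$ is a continuous semimartingale and $h$ is a random function with $h'>0$ and two bounded derivatives. Under the usual Lipschitz and moment assumptions, we prove that the solution is a semimartingale for every obstacle if and only if $X$ has finite variation. In particular, the property fails for the terminal condition $W(t)$, zero driver and a suitable obstacle which is an It\^o process. For general Lipschitz drivers and data of finite variation in the Volterra parameter, we show that the solution satisfies a standard reflected equation with one additional term. For stopping problems whose data are continuously differentiable in that parameter, we compute this term and deduce that the naive agent solves a time-consistent problem.
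\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Backward stochastic Volterra integral equations (BSVIEs) describe utilities, risk measures and value functions of agents whose preferences depend on the date at which they are applied. They go back to Lin \cite{lin} and Yong \cite{Yong1,Yong2}, and in their simplest form they read
\[
Y(t)=\xi(t)+\int_t^Tf(t,s,Y(s),Z(t,s))ds-\int_t^TZ(t,s)dW(s).
\]
Since $t$ appears inside the integrals, the equation does not exhibit $Y$ as a semimartingale, and this has to be proved before It\^o's calculus can be applied to $Y$. Two situations are well understood. If the data are smooth and depend differentiably on $t$, then $Y$ solves a backward stochastic differential equation (BSDE) with an additional drift, see Hern\'andez and Possama\"i \cite{HP} and the related works of Wang and Yong \cite{WY} and Hamaguchi \cite{Ha}. If the data depend on $t$ through smooth functions of the current state $X(t)$ of a diffusion and the driver does not involve $Z$, then Agram \cite{Ag} obtains the semimartingale property from the It\^o--Ventzell formula. The second situation includes payoffs measured against a moving reference point, such as a utility of the gain $X(T)-X(t)$.

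Agram and Djehiche \cite{AD} extended the reflected BSDEs of El Karoui {\it et al.} \cite{elkaroui} to the Volterra setting. Their equation is
\begin{equation}\label{rbsvie}
Y(t)=\xi(t)+\int_t^Tf(t,s,Y(s),Z(t,s))ds+\int_t^TK(t,ds)-\int_t^TZ(t,s)dW(s),
\end{equation}
where $K$ keeps $Y$ above an obstacle $L$. They identify $Y$ with the value process of a time-inconsistent optimal stopping problem and point out that, unlike a Snell envelope, it need not be a supermartingale.

In this paper we ask whether it is at least a semimartingale in the two situations above. There are good reasons to expect so. For standard BSDEs, reflection on any continuous obstacle only adds a monotone term. Moreover, for $\xi(t)=X(t)$, $f=0$ and a deterministic obstacle, we have $Y(t)=X(t)\vee\max_{s\ge t}L(s)$, to which Tanaka's formula applies.

The answer is yes in the first situation and no in the second. Our main result, Theorem \ref{main}, concerns drivers $f(s,y)$ and terminal conditions $h(X(t))$, with $X$ a continuous semimartingale and $h$ a smooth increasing random function. It states that $Y$ is a semimartingale for every obstacle exactly when $X$ has finite variation. Already for
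\[
Y(t)=W(t)+\int_t^TK(t,ds)-\int_t^TZ(t,s)dW(s)
\]
there is an obstacle, itself an It\^o process, for which the deterministic function $t\mapsto\E[Y(t)]$ has infinite variation near the origin. In the positive direction, Theorem \ref{fv} shows that, for Lipschitz drivers and data of finite variation in $t$, the process $Y$ solves a standard reflected equation with an additional term and satisfies the Skorohod condition in integral form. A condition of this form is asked for in \cite{AD}, Remark 2.

We are not aware of earlier results on this question for reflected BSVIEs. The change of variable formulas under low regularity of Lowther \cite{Lo} and Fie{\ss}inger and Stadje \cite{FS} yield Dirichlet or weak Dirichlet decompositions and do not decide it. Our construction starts from the running supremum formula for American options of El Karoui and Meziou \cite{EM}, see also Bank and El Karoui \cite{BE}. It then covers a range of levels by intervals on which a Gaussian fluctuation is exceptionally large. This device is borrowed from the study of the exact variation of Brownian paths, see Taylor \cite{Ta}. It was suggested by Dudley's result \cite{Du} that the regions below monotone curves in the plane form too large a class for a uniform central limit theorem.

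Section \ref{F} contains the notion of solution and the assumptions. The two theorems are proved in Section \ref{SM}. In Section \ref{OS} we apply them to the stopping problem of \cite{AD}.

\subsection*{Notation and preliminaries}
Throughout, $W$ is a one-dimensional Brownian motion on a complete probability space $(\Omega,\F,\Pf)$ and $(\F_t)_{0\le t\le T}$ is its augmented filtration. We write $\E_t$ for $\E[\,\cdot\,|\F_t]$ and $|A|$ for the Lebesgue measure of $A\subset\R$. Stopping times take values in $[0,T]$. The constant $C$ may change between occurrences. We use the following spaces.
\begin{itemize}
\item $\cS^2$ consists of the continuous adapted processes $Y$ with $\E[\sup_t|Y(t)|^2]<\infty$.
\item $\hH^2$ consists of the progressively measurable processes $Z$ with $\E[\int_0^T|Z(s)|^2ds]<\infty$.
\end{itemize}
An {\it It\^o process} is a continuous semimartingale whose finite variation part is absolutely continuous.

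We denote by ${}^o\Phi$ the optional projection of a measurable process $\Phi$, so that ${}^o\Phi(\theta)=\E[\Phi(\theta)|\F_\theta]$ for every stopping time $\theta$. Since all martingales of our filtration are continuous, the following facts hold, see \cite{DM}, Chapters VI and VII. If $\Phi$ is continuous and $\sup_t|\Phi(t)|\in L^2$, then ${}^o\Phi\in\cS^2$. Both terms of the Doob--Meyer decomposition of a supermartingale in $\cS^2$ belong to $\cS^2$.

\section{Formulation of the problem}\label{F}

In \cite{AD}, equation \eqref{rbsvie} is solved by means of a family of standard reflected BSDEs indexed by $t$, namely, for $t\le u\le T$,
\begin{equation}\label{acc}
\tY(t,u)=\xi(t)+\int_u^Tf(t,s,Y(s),Z(t,s))ds+\int_u^TK(t,ds)-\int_u^TZ(t,s)dW(s).
\end{equation}
We make this family part of the definition.

\begin{definition}\label{def}
A triple $(Y,Z,K)$ solves the reflected BSVIE with data $(f,\xi,L)$ if \eqref{acc} holds for a field $\tY$ with the following properties.
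\begin{itemize}
\item[(a)] $\tY$ is jointly continuous, $Y(t)=\tY(t,t)$ and $Y\in\hH^2$. For each $t$, we have $\tY(t,\cdot),K(t,\cdot)\in\cS^2$ and $Z(t,\cdot)\in\hH^2$ on $[t,T]$.
\item[(b)] $\tY(t,u)\ge L(u)$ for $t\le u\le T$.
\item[(c)] For each $t$, the process $K(t,\cdot)$ is nondecreasing, $K(t,t)=0$ and
\[
\int_t^T(\tY(t,u)-L(u))K(t,du)=0.
\]
\end{itemize}
\end{definition}

\subsection{Assumptions on $(f,\xi,L)$}
Fix $\alpha\in(0,1/2]$, $\beta>1/\alpha$ and $c>0$. The basic assumptions are those of \cite{AD}.
\begin{itemize}
\item[(A1)] $\xi$ is a continuous $\F_T$-measurable process, $\xi(0)\in L^2$ and
$\E[|\xi(t)-\xi(t')|^\beta]\le C|t-t'|^{\alpha\beta}$.
\item[(A2)] $f(t,\cdot,y,z)$ is progressively measurable, $\int_0^T|f(0,s,0,0)|^2ds\in L^{\beta/2}$ and, for $t,t'\le s$,
\[
|f(t,s,y,z)-f(t',s,y',z')|\le c\left(|t-t'|^\alpha+|y-y'|+|z-z'|\right).
\]
\item[(A3)] $L$ is continuous and adapted, $\sup_uL^+(u)\in L^2$ and $L(T)\le\xi(t)$ for all $t$.
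\end{itemize}
Under (A1)--(A3) there is exactly one solution in the sense of Definition \ref{def}, by \cite{AD}, Theorem 4 and its proof. Given $Y$, each equation \eqref{acc} with the constraints (b) and (c) has exactly one solution, by \cite{elkaroui}.

The two situations described in the introduction correspond to the following conditions.
\begin{itemize}
\item[(V)] {\it Data of finite variation.} There are a nonnegative $\eta\in L^2(\F_T)$ and a continuous adapted nondecreasing process $\Lambda$, with $\Lambda(0)=0$, such that for $t\le t'$
\[
|\xi(t')-\xi(t)|+\int_{t'}^T\sup_{y,z}|f(t',s,y,z)-f(t,s,y,z)|ds\le\eta\,(\Lambda(t')-\Lambda(t)).
\]
\item[(B)] {\it State-dependent data.} We have $f=f(s,y)$ and $\xi(t)=h(X(t))$. Here $X$ is a continuous semimartingale with $\E[|X(t)-X(t')|^\beta]\le C|t-t'|^{\alpha\beta}$, and $h$ is an $\F_T$-measurable random function of class $C^2$ with
\[
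h(0)\in L^2,\qquad 0<h'\le c,\qquad |h''|\le c.
\]
\end{itemize}
Under (B) we write $X=X(0)+M+B$ for the canonical decomposition, and $|B|(t)$ for the variation of $B$ on $[0,t]$.

\begin{remark}\label{unrefl} $ $
\begin{enumerate}
\item Condition (B) implies (A1). Decreasing functions $h$ are covered by changing the sign of $X$.
\item Under (B), the process $Y^0:={}^o(h(X))$ is a semimartingale (compare \cite{Ag}, Section 5). Indeed, let $|X|$, $\langle M\rangle$ and $|B|$ be bounded by $k$ up to a stopping time $\theta$. On $[-k,k]$ we have $h(x)=h(-k)+h'(-k)(x+k)+\int_{-k}^k(x-y)^+h''(y)dy$. Hence, for elementary predictable $\vartheta$ with $|\vartheta|\le1$,
\[
\Big|\E\int_0^\theta\vartheta\,dY^0\Big|\le c\,\E\Big|\int_0^\theta\vartheta\,dX\Big|+c\int_{-k}^k\E\Big|\int_0^\theta\vartheta\,d(X-y)^+\Big|dy .
\]
By Tanaka's formula this is bounded uniformly in $\vartheta$, so $Y^0(\cdot\wedge\theta)$ is a quasimartingale. The solution $Y$ of the BSVIE without reflection differs from $Y^0$ by the It\^o process $\E_t[\int_t^Tf(s,Y(s))ds]$, and is therefore a semimartingale too.
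\end{enumerate}
\end{remark}

\section{The semimartingale property of solutions to reflected BSVIEs}\label{SM}

Our main result is the following.

\begin{theorem}\label{main}
Assume (A2) and (B). The following statements are equivalent.
\begin{itemize}
\item[(i)] Almost every path of $X$ has finite variation.
\item[(ii)] $Y$ is a semimartingale for every obstacle $L$ satisfying (A3).
\item[(iii)] $Y$ is a semimartingale for every It\^o process $L$ satisfying (A3).
\end{itemize}
Moreover, for $f=0$ and $\xi(t)=W(t)$, there is an obstacle satisfying (A3), which is both an It\^o process and a supermartingale, with the following property. For every stopping time $\theta>0$, the function $t\mapsto\E[Y(t\wedge\theta)]$ has infinite variation and $Y(\cdot\wedge\theta)$ is not a semimartingale.
\end{theorem}

The implication from (i) to (ii) is a special case of the next theorem, in which the driver may depend on all its arguments.

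\begin{theorem}\label{fv}
Assume (A1)--(A3) and (V), and set $N(u):=e^{c^2T/2}(\E_u[\eta^2])^{1/2}$. Then $Y$ is a semimartingale. More precisely,
\begin{equation}\label{diag}
\begin{split}
Y(t)=\xi(T)&+\int_t^Tf(s,s,Y(s),\widehat Z(s))ds-\int_t^Tr(s)d\Lambda(s)\\
&+\widehat K(T)-\widehat K(t)-\int_t^T\widehat Z(s)dW(s),
\end{split}
\end{equation}
where $\widehat Z$ and $r$ are progressively measurable, $\int_0^T|\widehat Z(s)|^2ds<\infty$ a.s., $|r|\le N$, and $\widehat K$ is continuous, adapted and nondecreasing with
\begin{equation}\label{sko}
\int_0^T(Y(s)-L(s))d\widehat K(s)=0.
\end{equation}
\end{theorem}

\begin{remark}
By Theorem \ref{main}, no equation of the form \eqref{diag} holds under (A1)--(A3) alone. The obstacle that we construct is path-dependent, and we only prove that its drift is integrable. We do not know whether, for $X=W$, it can be chosen Markovian or with bounded drift.
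\end{remark}

We first prove Theorem \ref{fv}. We then construct the obstacle when the driver vanishes, which is the main step, and finally remove this restriction.

\subsection{Data of finite variation. Proof of Theorem \ref{fv}}
We freeze the first time variable on the cells of a partition, as is customary for time-inconsistent problems (see e.g. \cite{WY}), and pass to the limit in the manner of Barlow and Protter \cite{BP}.

\begin{proof}
$\bullet$ {\bf Dependence on the first variable}. We claim that
\begin{equation}\label{stab}
|\tY(t',u)-\tY(t,u)|\le N(u)(\Lambda(t')-\Lambda(t)),\qquad t\le t'\le u.
\end{equation}
Let $(\bar Y,\bar Z,\bar K)$ be the difference on $[t',T]$ of the solutions of \eqref{acc} with parameters $t'$ and $t$. The difference of the drivers is $\mu\bar Z+\bar f$, where $\mu$ is progressively measurable, $|\mu|\le c$ and $|\bar f(s)|\le\sup_{y,z}|f(t',s,y,z)-f(t,s,y,z)|$. Let $\mathbb Q$ be the Girsanov measure under which $W-\int\mu\,ds$ is a Brownian motion. By (b) and (c), $\bar Y d\bar K\le0$. Applying It\^o's formula to $(\bar Y^2+\rho)^{1/2}$ and letting $\rho\downarrow0$, we get
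\[
|\bar Y(u)|\le\E^{\mathbb Q}_u\Big[|\xi(t')-\xi(t)|+\int_u^T|\bar f(s)|ds\Big]\le(\Lambda(t')-\Lambda(t))\,\E_u^{\mathbb Q}[\eta].
\]
The Cauchy--Schwarz inequality gives $\E^{\mathbb Q}_u[\eta]\le N(u)$. By continuity, \eqref{stab} holds for all $t,t',u$ simultaneously.

\medskip
$\bullet$ {\bf Convergence of the martingale parts}. Take any sequence of partitions $\pi_n=\{s_i\}$ of $[0,T]$ with mesh tending to zero, and let $\underline s$ be the last point of $\pi_n$ in $[0,s]$. Put
\begin{gather*}
Y_n(s):=\tY(\underline s,s),\qquad Z_n(s):=Z(\underline s,s),\qquad K_n(u):=\int_0^uK(\underline s,ds),\\
R_n(u):=\sum_{0<s_i\le u}\big(Y(s_i)-\tY(s_{i-1},s_i)\big).
\end{gather*}
Then $Y_n\to Y$ uniformly a.s., and
\begin{equation}\label{frozen}
Y_n(u)=Y(0)-\int_0^uf(\underline s,s,Y(s),Z_n(s))ds+R_n(u)-K_n(u)+\int_0^uZ_n\,dW.
\end{equation}
Fix a large $k$. Let $\theta$ be the first time $u$ at which
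\[
\sup_{t\le u}|\tY(t,u)|+N(u)+\Lambda(u)+\int_0^u|f(0,s,0,0)|ds
\]
reaches $k$, with $\theta=T$ if there is no such time. On $[0,\theta]$ we have $|Y_n|\le k$, and the variation of $R_n$ is at most $k^2$ by \eqref{stab}. We apply It\^o's formula to $(k-Y_n)^2$ and discard the nonnegative contributions of $K_n$ and of the squared jumps. This gives
\[
\E\int_0^\theta|Z_n|^2ds\le C+C\,\E\int_0^\theta|Z_n|ds,
\]
so the left-hand side is bounded in $n$. By \eqref{frozen}, $K_n(\theta)$ is bounded in $L^2$. Hence so is the variation on $[0,\theta]$ of the finite variation part of $Y_n$. With $\Delta_{n,m}:=\sup_{[0,\theta]}|Y_n-Y_m|$, It\^o's formula for $(Y_n-Y_m)^2$ now yields
\[
\E\int_0^\theta|Z_n-Z_m|^2ds\le\E[\Delta_{n,m}^2]+C\,\E[\Delta_{n,m}^2]^{1/2}\longrightarrow0 .
\]
Almost surely $\theta=T$ for $k$ large enough. Thus $Z_n$ converges in probability, in $L^2[0,T]$, to a progressively measurable process $\widehat Z$.

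\medskip
$\bullet$ {\bf The finite variation part}. By \eqref{frozen} and (A2), $R_n-K_n$ converges uniformly in probability to the continuous process
\[
D(u):=Y(u)-Y(0)+\int_0^uf(s,s,Y(s),\widehat Z(s))ds-\int_0^u\widehat Z\,dW.
\]
We pass to a subsequence along which the convergence is almost sure. If $Y>L$ on $[a,b]$, then $Y_n>L$ on $[a,b]$ for large $n$, and $K_n$ is constant there. Consequently, for all $a<b$,
\begin{equation}\label{DR}
\begin{aligned}
D(b)-D(a)&\le\liminf_n\,(R_n(b)-R_n(a)),\\
D(b)-D(a)&=\lim_n\,(R_n(b)-R_n(a))\quad\text{if $Y>L$ on $[a,b]$}.
\end{aligned}
\end{equation}
By \eqref{stab}, $\limsup_n|R_n(b)-R_n(a)|\le\int_a^bN\,d\Lambda$. Therefore $D$ has finite variation, and its Jordan decomposition satisfies $dD^+\le N\,d\Lambda$ and $\one_{\{Y>L\}}dD^-\le N\,d\Lambda$. It remains to set $d\widehat K:=\one_{\{Y=L\}}dD^-$ and to let $r$ be a predictable density of $D+\widehat K$ with respect to $\Lambda$.
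\end{proof}

By uniqueness of the canonical decomposition, $\widehat Z$ and $D$ do not depend on the partitions.

\subsection{Vanishing driver}
In this subsection we assume (B) with $f=0$. We start with a class of obstacles for which the equation can be solved explicitly. The formula is a variant of \cite{EM}, Theorem 3.1, and we include the short proof.

\begin{proposition}\label{explicit}
Let $\Gamma$ be an $\F_T$-measurable process with absolutely continuous nonincreasing paths, such that $\Gamma(0),\Gamma(T)\in L^2$ and $\Gamma(T)\le\min_tX(t)$. Suppose there is an optional process $\gamma\le\Gamma$ such that $\Gamma'=0$ a.e. on $\{\gamma<\Gamma\}$. Then $L:={}^o(h(\Gamma))$ is an It\^o process and a supermartingale, it satisfies (A3), and the corresponding solution is
\[
Y={}^o\big(h(X\vee\Gamma)\big).
\]
\end{proposition}

\begin{proof}
Fix $t$ and put $\Phi(u):=h(X(t)\vee\Gamma(u))$ for $u\ge t$. This process is absolutely continuous and nonincreasing, and $\Phi(T)=\xi(t)$. With $k:={}^o(-\Phi')\ge0$ we have
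\[
{}^o\Phi(u)=\E_u\Big[\xi(t)+\int_u^Tk(s)ds\Big].
\]
Thus ${}^o\Phi$ is an It\^o process and a supermartingale in $\cS^2$. The same argument applies to $L$, and $L(T)=h(\Gamma(T))\le\xi(t)$. By martingale representation, ${}^o\Phi$ satisfies \eqref{acc} with $K(t,ds)=k(s)ds$, and clearly ${}^o\Phi\ge L$.

On the optional set $\mathcal C:=\{u\ge t:\gamma(u)\ge X(t)\}$ we have $\Phi=h(\Gamma)$, hence ${}^o\Phi=L$. Outside $\mathcal C$, either $\Gamma(u)<X(t)$ or $\Gamma(u)>\gamma(u)$. So $\Phi'=0$ a.e. outside $\mathcal C$, and the same is true of $k$. This proves (c). By uniqueness, $\tY(t,\cdot)={}^o\Phi$. We conclude by taking $u=t$, since $Y$ and ${}^o(h(X\vee\Gamma))$ are both continuous.
\end{proof}

We shall need an adapted curve which stays below $X$. Fix $\alpha'\in(1/\beta,\alpha)$. By the Garsia--Rodemich--Rumsey inequality \cite{GRR},
\[
|X(u)-X(0)|^\beta\le\Psi(u):=C\int_0^u\int_0^s\frac{|X(s)-X(s')|^\beta}{|s-s'|^{1+\alpha'\beta}}ds'ds,
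\]
and $\E[\Psi(T)]<\infty$ by (B). Hence $\sup_t|X(t)|\in L^2$, and
\[
g(u):=X(0)-(1+\Psi(u))^{1/\beta}
\]
defines an absolutely continuous nonincreasing process in $\cS^2$ with $g\le X$.

The idea of the construction is as follows. Whenever $X$ completes a descent through a small interval of levels, we may decide that $\Gamma$ has stayed at or above the top of this interval until that moment. We do so when the increments of $X$ inside the interval were unusually well correlated with a fixed sequence of signs. This is rare at each given scale, but it happens at some scale. The correlations then add up to an arbitrarily large multiple of the depth of the descent, whereas the steps of $\Gamma$ add up to the depth only.

From now on we assume that statement (i) of Theorem \ref{main} fails. Then there are constants $t_0<t_1<T$ and $\delta>0$ such that the event
\[
A:=\big\{X(t_0)-X(t_1)>\delta>8\big(|B|(t_1)-|B|(t_0)\big)\big\}
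\]
has probability $p>0$. Otherwise, letting $t_0,t_1,\delta$ run through the rationals, we would find that $X+8|B|$ is nondecreasing. For $X=W$ we take $t_0=0$. Define
\[
\sigma_z:=\inf\{t\ge t_0:\ X(t)\le X(t_0)-z\}\wedge T,\qquad 0\le z\le\delta .
\]
A {\it dyadic interval} of generation $k$ is one of the $2^k$ intervals $[j2^{-k}\delta,(j+1)2^{-k}\delta)$ in $[0,\delta)$. We always denote the endpoints of a dyadic interval $I$ by $a<b$, and we say that $I$ is {\it crossed} if $\sigma_b<T$. For $t\in[t_0,T]$ put
\[
y_I:=X(t_0)-a,\qquad U_I(t):=\big(y_I-X(t\wedge\sigma_b)\big)^+,\qquad v_I:=\int_{t_0}^{\sigma_b}\one_{\{X<y_I\}}d\langle M\rangle .
\]
The process $U_I$ is a continuous semimartingale with values in $[0,|I|]$. It vanishes up to $\sigma_a$ and is constant after $\sigma_b$. By Tanaka's formula,
\begin{equation}\label{cov}
\langle U_I,U_{I'}\rangle(T)=v_I\le v_{I'}\quad\text{for }I\subset I',\qquad v_I\le\langle M\rangle(\sigma_b)-\langle M\rangle(\sigma_a).
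\end{equation}
Set $\kappa:=p/64$ and $q:=p/8$. We call $I$ {\it rich} if it is crossed and $v_I\ge\kappa|I|^2$. Let $A_z$ be the event that $z$ belongs to infinitely many rich intervals.

\begin{proposition}\label{rich}
The set $F:=\{z\in(0,\delta):\Pf(A_z)\ge q\}$ has positive Lebesgue measure. If $X=W$, then $F=(0,\delta)$.
\end{proposition}

\begin{proof}
Call $I$ {\it calm} if it is crossed and $|B|(\sigma_b)-|B|(\sigma_a)\le|I|/4$. On $A$, at least half of the intervals of each generation are calm. Given $I$, let
\[
\nu:=\sigma_{(a+b)/2},\qquad \nu':=\inf\{t\ge\nu:|X(t)-X(\nu)|\ge|I|/2\}\wedge T .
\]
If $I$ is calm, then $\sigma_a\le\nu\le\nu'\le\sigma_b$ and $X<y_I$ on $[\nu,\nu')$. Hence
\[
|M(\nu')-M(\nu)|\ge|I|/4,\qquad\langle M\rangle(\nu')-\langle M\rangle(\nu)\le v_I .
\]
A continuous local martingale moves by $x$ before its bracket has increased by $v$ with probability at most $v/x^2$. So $I$ is calm but not rich with probability at most $16\kappa=p/4$. In each generation, the expected total length of the rich intervals is therefore at least $\delta(p/2-p/4)$. By Fatou's lemma for the limit superior, $\int_0^\delta\Pf(A_z)dz\ge\delta p/4$, which gives $|F|>0$. If $X=W$, every interval is calm on $A$, and so $\Pf(A_z)\ge3p/4$ for every $z$.
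\end{proof}

Given a partition $t_0=s_0<\dots<s_n=T$, signs $\varepsilon_1,\dots,\varepsilon_n\in\{-1,1\}$ and a function $\varphi$ on $[t_0,T]$, we write
\begin{gather*}
H_t[\varphi]:=\sum_{i=1}^n\varepsilon_i\big(\varphi(s_i\wedge t)-\varphi(s_{i-1}\wedge t)\big),\qquad H^*[\varphi]:=\sup_{t_0\le t\le T}|H_t[\varphi]|,\\
Q[\varphi]:=\sum_{i=1}^n\big(\varphi(s_i)-\varphi(s_{i-1})\big)^2 .
\end{gather*}
The signs will eventually be deterministic, but we find them by averaging. Let $\bP$ and $\bE$ refer to the uniform distribution on $\{-1,1\}^n$. The inequalities of Doob and Khintchine give, with an absolute constant $C$,
\begin{equation}\label{khin}
\big(\bE\,H^*[\varphi]^8\big)^{1/8}\le C\big(Q[\varphi]^{1/2}+\sup|\varphi|\big).
\end{equation}

Let $\cD$ be a finite family of dyadic intervals and let $\lambda>0$. An interval $I\in\cD$ is {\it admissible} if it is crossed and $Q[U_I]\le|I|^{1/2}$. It is {\it selected} if it is admissible and
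\[
H_T[U_I]>\lambda|I| .
\]
Admissibility does not depend on the signs. For fixed signs, the event that $I$ is selected belongs to $\F_{\sigma_b}$. We denote by $G$ the union of the selected intervals.

\begin{proposition}\label{cover}
Let $O\subset(0,\delta)$ be an open interval with $|F\cap O|>0$, and let $\lambda,\rho>0$. There are a finite family $\cD$ of dyadic subintervals of $O$ of length at most $\rho$, and a partition of mesh at most $\rho$, such that
\[
\bE\,\E\,|G\cap F|\ge\frac q2\,|F\cap O| .
\]
\end{proposition}

\begin{proof}
Choose partitions $\pi_n$, with mesh tending to zero, along which the discrete covariations of all the countably many pairs $U_I,U_{I'}$ converge a.s. to their brackets. Let $\cD_k$ consist of the dyadic subintervals of $O$ of length at most $\rho$ and generation at most $k$. Let $G_{k,n}$ be the set $G$ associated with $\cD_k$ and $\pi_n$.

Fix $\omega$ outside the exceptional null set, and fix $z\in O$ such that $\omega\in A_z$. Suppose also that the monotone function $z\mapsto\langle M\rangle(\sigma_z)$ is differentiable at $z$, which excludes only a null set of pairs $(z,\omega)$. By \eqref{cov}, $v_I/|I|$ remains bounded as $I$ shrinks to $z$. Hence there are crossed intervals $I_1\supsetneq I_2\supsetneq\cdots$ in $\bigcup_k\cD_k$ which contain $z$ and satisfy
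\[
\kappa|I_j|^2\le v_{I_j}<|I_j|^{1/2}.
\]
Each $I_j$ is admissible for large $n$.

Let $w$ be a Brownian motion on an auxiliary probability space. The increments of $U_{I_j}$ along $\pi_n$ tend to zero uniformly. By \eqref{cov} and Lindeberg's theorem, the finite-dimensional distributions of $(H_T[U_{I_j}])_{j\ge1}$ under $\bP$ converge to those of $(w(v_{I_j}))_{j\ge1}$. The events $\{w(v_{I_j})>\lambda(v_{I_j}/\kappa)^{1/2}\}$ all have the same positive probability, and $v_{I_j}\to0$. By Blumenthal's zero-one law, infinitely many of them occur almost surely. In particular $w(v_{I_j})>\lambda|I_j|$ for some $j$, almost surely. The portmanteau theorem gives
\[
\lim_{k\to\infty}\liminf_{n\to\infty}\bP(z\in G_{k,n})=1 .
\]
We integrate over the pairs $(z,\omega)$ with $z\in F\cap O$ and $\omega\in A_z$. By Fatou's lemma and monotone convergence,
\[
\lim_{k\to\infty}\liminf_{n\to\infty}\bE\,\E\,|G_{k,n}\cap F|\ge q\,|F\cap O|.
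\]
It suffices to take $k$ large, and then $n$ large.
\end{proof}

\begin{proposition}\label{constr}
There is a process $\Gamma$ as in Proposition \ref{explicit} for which $Y$ is not a semimartingale. If $X=W$ and $h(x)=x$, then $Y$ has the properties stated in the last part of Theorem \ref{main}.
\end{proposition}

\begin{proof}
We begin with three choices.
\begin{itemize}
\item[--] Take $\delta=z_0>z_1>\cdots$ with $|F\cap(0,z_m)|=2^{-m}|F|$, and put $O_m:=(z_m,z_{m-1})$.
\item[--] Let $\underline h$ be the minimum of $h'$ on $[X(t_0)-\delta,X(t_0)]$, and take $c_0>0$ with $\Pf(\underline h<c_0)\le q/8$.
\item[--] Take a stopping time $\theta_0\ge t_0$ with $\Pf(\theta_0<T)\le q/16$ such that the increments of $\langle M\rangle$ and $|B|$ over $[t_0,\theta_0]$ are bounded. For $X=W$ we take $\theta_0=T$.
\end{itemize}
For a dyadic interval $I$, define $U^h_I$ and $\cE_I$ by
\[
U_I^h:=h(y_I)-h(y_I-U_I)=h'(y_I)U_I+\cE_I .
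\]
Since $|h''|\le c$, we have
\begin{equation}\label{taylor}
Q[\cE_I]\le c^2|I|^2Q[U_I],\qquad\sup|\cE_I|\le c|I|^2 .
\end{equation}

\medskip
$\bullet$ {\bf Construction of $\Gamma$}. We proceed in stages $m=1,2,\dots$ At stage $m$ we specify a threshold $\lambda_m$, a family $\cD_m$ of subintervals of $O_m$, a partition $\pi_m$ with $n_m$ cells, and signs. All of these are deterministic. For an interval $I$ selected at stage $m$, we put
\[
\Gamma_I(u):=(1-\phi_I(u))\,g(u)+\phi_I(u)\,(y_I\vee g(u)),\qquad0\le u\le T.
\]
Here $\phi_I$ equals $1$ on $[0,\sigma_b]$, decreases linearly to $0$ at the first point of $\pi_m$ strictly after $\sigma_b$, and vanishes afterwards. Thus $\Gamma_I$ is absolutely continuous and nonincreasing, and $\Gamma_I(T)=g(T)$. Let $\Gamma^m$ be the maximum of $g$ and of the $\Gamma_I$ selected at stages $1,\dots,m$, with $\Gamma^0=g$. Set $\Gamma:=\sup_m\Gamma^m$ and, on $[t_0,T]$,
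\[
V^m:=h(X\vee\Gamma^m)-h(X),\qquad V:=h(X\vee\Gamma)-h(X).
\]

Suppose that the stages before $m$ have been specified. Choose $\rho_m\le2^{-m}$ so small that
\begin{equation}\label{em}
e_m:=c\Big(\rho_m+\sup_{|t-t'|\le\rho_m}|X(t)-X(t')|\Big)\quad\text{satisfies}\quad\E[e_m]\le\frac{2^{-m}}{\max(1,n_1,\dots,n_{m-1})}.
\end{equation}
Put $\lambda_m:=4m/(c_0q|F\cap O_m|)$. Let $\cD_m$ and $\pi_m$ be given by Proposition \ref{cover} for $O_m,\lambda_m,\rho_m$, and write $G_m$ for the corresponding set $G$. To choose the signs, consider
\[
\cR_m:=c\max_IH^*[U_I]+\sum_IH^*[\cE_I]+H^*[V^{m-1}(\cdot\wedge\theta_0)]+c\delta,
\]
where $I$ runs over the admissible members of $\cD_m$, and an empty maximum is $0$. By \eqref{khin}, \eqref{taylor} and the definition of admissibility,
\[
\bE\max_IH^*[U_I]\le C\Big(\sum_I|I|^2\Big)^{1/8},\qquad\bE\sum_IH^*[\cE_I]\le C\sum_I|I|^{5/4}.
\]
Both series converge even when extended over all dyadic intervals. The process $V^{m-1}$ does not depend on the new signs. Its increments are bounded by $2c$ times those of $X$ plus $c$ times those of $\Gamma^{m-1}$, and $\Gamma^{m-1}$ is monotone with values in $[g(T),\sup|X|]$. Hence
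\[
\bE\,H^*[V^{m-1}(\cdot\wedge\theta_0)]\le C\big(Q[X(\cdot\wedge\theta_0)]^{1/2}+\sup|X|+|g(T)|\big).
\]
By the choice of $\theta_0$, the expectation of the right-hand side is bounded uniformly over all partitions. Altogether, $\bE\,\E[\cR_m]\le C_0$ with $C_0$ independent of $m$. By Proposition \ref{cover}, at least one choice of signs therefore satisfies
\begin{equation}\label{signs}
\E\big[\lambda_mc_0|G_m\cap F|-\cR_m\big]\ge2m-C_0 .
\end{equation}
We fix such a choice. This completes stage $m$.

\medskip
$\bullet$ {\bf The hypotheses of Proposition \ref{explicit}}. The process $\Gamma$ is nonincreasing, $g\le\Gamma\le\sup|X|$, and $\Gamma(T)=g(T)\le\min X$. Let $\sigma_*:=\lim_m\sigma_{z_m}$. An interval selected at stage $m$ satisfies $\sigma_*\le\sigma_b\le\sigma_{z_{m-1}}$, and $\Gamma_I=g$ after time $\sigma_{z_{m-1}}+\rho_m$. It follows that $\Gamma=g\vee\sup_Iy_I$ on $[0,\sigma_*]$, the supremum being over all selected intervals. It also follows that, for every $u>\sigma_*$, $\Gamma$ is the maximum of $g$ and finitely many $\Gamma_I$ on $[u,T]$. Being nonincreasing and lower semicontinuous, $\Gamma$ is right-continuous at $\sigma_*$. Hence it is absolutely continuous on $[0,T]$.

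Define
\[
\gamma(u):=g(u)\vee\sup\{\Gamma_I(u):\ I\text{ is selected and }\sigma_b\le u\}\le\Gamma(u).
\]
The selection of $I$, the level $y_I$ and the function $\phi_I$ are known at time $\sigma_b$. So $\gamma$ is a countable supremum of adapted right-continuous processes, and it is optional. Suppose that $\Gamma(u)>\gamma(u)$. If $u<\sigma_*$, then $\Gamma$ is constant on $[u,\sigma_*]$. If $u>\sigma_*$, then $\Gamma(u)=y_I$ for a selected $I$ with $\sigma_b>u$, and $\Gamma$ is constant on $[u,\sigma_b]$. Thus $\Gamma'=0$ a.e. on $\{\gamma<\Gamma\}$. Proposition \ref{explicit} applies and gives $Y-Y^0={}^oV$ on $[t_0,T]$.

\medskip
$\bullet$ {\bf A lower bound for the variation}. Fix $m$, and let $H$ refer to the partition and the signs of stage $m$. Let $\theta$ be a stopping time such that
\begin{equation}\label{theta}
t_0\le\theta\le\theta_0,\qquad\Pf(\theta<\sigma_{z_{m-1}})\le q/8 .
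\end{equation}

For $I$ selected at stage $m$, the process $h(X\vee\Gamma_I)-h(X)$ equals $U_I^h$ on $[t_0,\sigma_b]$, vanishes at the points of $\pi_m$ after $\sigma_b$, and takes values in $[0,e_m]$ on $[t_0,T]$. In particular $0\le V^m-V^{m-1}\le e_m$. Let $\mathcal M$ be the family of those intervals selected at stage $m$ which are maximal for inclusion. They are disjoint and their union is $G_m$. Put
\[
S(t):=\sum_{I\in\mathcal M}U_I^h(t)\one_{\{t\le\sigma_b\}}=\sum_{I\in\mathcal M}\big(U_I^h(t)-U_I^h(T)\one_{\{t>\sigma_b\}}\big).
\]
The function $U^h_I\one_{[t_0,\sigma_b]}$ increases with $I$ and vanishes outside $(\sigma_a,\sigma_b]$, and these time intervals are disjoint for $I\in\mathcal M$. So $S$ is the maximum of these functions over all $I$ selected at stage $m$. Moreover, $S$ vanishes after $\sigma_{z_{m-1}}$, while $V^{m-1}$ vanishes up to that time. Therefore $V^m-V^{m-1}-S$ vanishes at every point of $\pi_m$. Since it is bounded by $e_m$ in absolute value, we have $H^*[V^m-V^{m-1}-S]\le e_m$. Also $0\le V-V^m\le\sum_{j>m}e_j$, whence $H^*[V-V^m]\le n_m\sum_{j>m}e_j$. By \eqref{em},
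\begin{equation}\label{reduce}
\E\big[H_\theta[V]\big]\ge\E\big[H_\theta[S]+H_\theta[V^{m-1}]\big]-2 .
\end{equation}

We now use the second expression for $S$. The jump terms contribute at most $\sum_{I\in\mathcal M}U_I^h(T)\le c\delta$ in absolute value. For $I\in\mathcal M$, we have $H_\theta[U_I]=0$ if $\theta\le\sigma_a$, and $H_\theta[U_I]>\lambda_m|I|$ if $\theta\ge\sigma_b$. At most one $I\in\mathcal M$ falls under neither case. Hence
\begin{align*}
H_\theta[S]+H_\theta[V^{m-1}]&\ge\lambda_m\,\underline h\,|G_m|\,\one_{\{\theta\ge\sigma_{z_{m-1}}\}}-\cR_m\\
&\ge\lambda_mc_0|G_m\cap F|-\cR_m-\lambda_mc_0|F\cap O_m|\,\one_{\{\underline h<c_0\}\cup\{\theta<\sigma_{z_{m-1}}\}}.
\end{align*}
The last event has probability at most $q/4$, so the last term has expectation at most $m$. By \eqref{signs} and \eqref{reduce},
\[
\E\big[H_\theta[V]\big]\ge m-C_0-2.
\]
Since the partition and the signs are deterministic, the left-hand side equals $H_T[\psi_\theta]$, where
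\[
\psi_\theta(t):=\E[V(t\wedge\theta)]=\E[(Y-Y^0)(t\wedge\theta)].
\]
We conclude that $\psi_\theta$ has infinite variation on $[t_0,T]$ whenever \eqref{theta} holds for all large $m$.

\medskip
$\bullet$ {\bf Conclusion}. Suppose that $Y$ is a semimartingale. By Remark \ref{unrefl}, so is $Y-Y^0$. We can then find a stopping time $\theta\in[t_0,\theta_0]$, with $\Pf(\theta<T)\le q/8$, such that the bracket of $Y-Y^0$ and the variation of its finite variation part have bounded increments over $[t_0,\theta]$. Then $\psi_\theta$ has finite variation, although \eqref{theta} holds for every $m$. This is a contradiction.

Finally, let $X=W$ and $h(x)=x$. Then $t_0=0$, $\theta_0=T$, $Y^0=W$ and $z_m=2^{-m}\delta$, so that $\sigma_{z_m}\to0$ a.s. Every stopping time $\theta>0$ satisfies \eqref{theta} for large $m$. Hence $\psi_\theta(t)=\E[Y(t\wedge\theta)]$ has infinite variation. If $Y(\cdot\wedge\theta)$ were a semimartingale, localization would give a stopping time $\theta'\in(0,\theta]$ for which $\psi_{\theta'}$ has finite variation, which is impossible.
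\end{proof}

\subsection{The general case. Proof of Theorem \ref{main}}

\begin{proof}
If (i) holds, then (V) holds with $\eta=c$ and with $\Lambda$ the variation process of $X$. So (ii) follows from Theorem \ref{fv}. Clearly (ii) implies (iii).

Suppose that (i) fails. Let $L^1$ be the obstacle provided by Proposition \ref{constr}, and let $(Y^1,Z^1,K^1)$ and $\tY^1$ be the solution and its field for the data $(0,\xi,L^1)$. Let $(P,\zeta)\in\cS^2\times\hH^2$ solve the Lipschitz BSDE
\[
P(u)=\int_u^Tf(s,Y^1(s)+P(s))ds-\int_u^T\zeta(s)dW(s).
\]
Since $P(T)=0$, the It\^o process $L:=L^1+P$ satisfies (A3). The processes
\[
\tY(t,u):=\tY^1(t,u)+P(u),\qquad Z(t,u):=Z^1(t,u)+\zeta(u),\qquad K:=K^1
\]
satisfy Definition \ref{def} for the data $(f,\xi,L)$. The solution is thus $Y=Y^1+P$, which is not a semimartingale. Hence (iii) fails. The last assertion of the theorem is contained in Propositions \ref{explicit} and \ref{constr}.
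\end{proof}

\section{Application to time-inconsistent optimal stopping}\label{OS}

Assume (A1)--(A3) with a driver $f=f(t,s)$. At time $t$, the agent of \cite{AD}, Section 4, maximizes
\[
J(t,\tau):=\E\Big[\int_t^\tau f(t,s)ds+L(\tau)\one_{\{\tau<T\}}+\xi(t)\one_{\{\tau=T\}}\Big]
\]
over the stopping times $\tau\ge t$. By \cite{elkaroui}, Proposition 2.3,
\begin{equation}\label{snell}
\tY(t,u)=\esssup_{\tau\ge u}\E_u\Big[\int_u^\tau f(t,s)ds+L(\tau)\one_{\{\tau<T\}}+\xi(t)\one_{\{\tau=T\}}\Big],
\end{equation}
and the supremum is attained at $\inf\{s\ge u:\tY(t,s)=L(s)\}\wedge T$. For $u=t$ we denote this stopping time by $\tau_t^*$. It is the plan made at time $t$, and $\sup_{\tau\ge t}J(t,\tau)=\E[Y(t)]$.

A naive agent (see e.g. \cite{HN}) makes a new plan at every instant, and stops as soon as the current plan says so. Starting from $t$, this agent stops at
\[
\tau_t^\circ:=\inf\{u\ge t:\tau_u^*=u\}=\inf\{u\ge t:Y(u)=L(u)\}\wedge T .
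\]
In general $\tau^\circ_t$ does not maximize $J(t,\cdot)$. We show that for smooth data it is optimal for a time-consistent problem with the same obstacle and a corrected running reward. The correction is found by an envelope argument, in the spirit of Milgrom and Segal \cite{MS}. Uniqueness of the optimal plans is not required.

\begin{proposition}\label{naive}
Suppose in addition that $\xi(\cdot)$ and $f(\cdot,s)$ are continuously differentiable on $[0,T]$, and that
\[
\eta:=\sup_t|\xi'(t)|+\int_0^T\sup_t|\partial_tf(t,s)|ds\in L^2 .
\]
Let $r^*$ be the optional projection of
\[
\dot J(t):=\int_t^{\tau_t^*}\partial_tf(t,s)ds+\xi'(t)\one_{\{\tau_t^*=T\}} .
\]
Then \eqref{diag} and \eqref{sko} hold with $\Lambda(t)=t$, $r=r^*$ and a suitable $\widehat K$. Moreover,
\begin{equation}\label{consistent}
Y(t)=\esssup_{\tau\ge t}\E_t\Big[\int_t^\tau\big(f(s,s)-r^*(s)\big)ds+L(\tau)\one_{\{\tau<T\}}+\xi(T)\one_{\{\tau=T\}}\Big],
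\end{equation}
and the supremum is attained at $\tau_t^\circ$.
\end{proposition}

\begin{proof}
Condition (V) holds with $\Lambda(t)=t$, and we use the notation of the proof of Theorem \ref{fv}. The process $\dot J$ is measurable because $\tY$ is jointly continuous, and $|\dot J|\le\eta$. For $\rho>0$ let
\[
\chi(\rho):=\sup_{0\le t'-t\le\rho}\Big(|\xi'(t')-\xi'(t)|+\int_0^T|\partial_tf(t',s)-\partial_tf(t,s)|ds+\int_t^{t'}\sup_v|\partial_tf(v,s)|ds\Big).
\]
By dominated convergence, $\E[\chi(\rho)]\to0$ as $\rho\to0$.

Let $t<u$. We compare the problems \eqref{snell} for $Y(u)=\tY(u,u)$ and for $\tY(t,u)$. The time $\tau_u^*$ is optimal for the first one. On the event $\{\tau_t^*\ge u\}\in\F_u$, the time $\tau_t^*$ is optimal for the second one. Inserting each of them into the other problem gives
\begin{equation}\label{env}
\begin{aligned}
Y(u)-\tY(t,u)&\le(u-t)\,\E_u\big[\dot J(u)+2\chi(u-t)\big],\\
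Y(u)-\tY(t,u)&\ge(u-t)\,\E_u\big[\dot J(t)-2\chi(u-t)\big]\quad\text{on }\{\tau_t^*\ge u\}.
\end{aligned}
\end{equation}

Write $[\underline s,\overline s)$ for the cell of $\pi_n$ which contains $s$. Translations in time are continuous on $L^1(ds\otimes d\Pf)$. Averaging over the shifts of a uniform grid, we can therefore choose partitions $\pi_n$, with mesh tending to zero, such that
\[
\E\int_0^T\big(|\dot J(\underline s)-\dot J(s)|+|\dot J(\overline s)-\dot J(s)|\big)ds\longrightarrow0 .
\]
Also $\E_{\overline s}[\dot J(s)]\to r^*(s)$ in $L^1$ for every $s$, by right-continuity of the filtration. Hence each right-hand side in \eqref{env}, summed over the cells of $\pi_n$ contained in $[0,v]$, converges to $\int_0^vr^*ds$, uniformly in $v$ in probability.

If $Y>L$ on $[a,b]$, then by joint continuity $\tau^*_{s_{i-1}}\ge s_i$ for all $s_i\in(a,b]$ once $n$ is large. Passing to a subsequence and using \eqref{DR}, we find that a.s., for all $a<b$,
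\[
D(b)-D(a)\le\int_a^br^*(s)ds,\quad\text{with equality if $Y>L$ on $[a,b]$}.
\]
So $\widehat K:=\int_0^\cdot r^*ds-D$ is nondecreasing and satisfies \eqref{diag} and \eqref{sko}.

By \eqref{snell}, $|Y(t)-\tY(0,t)|\le T\,\E_t[\eta]$, and also $|r^*(t)|\le\E_t[\eta]$. Therefore the local supermartingale $Y+\int_0^\cdot(f(s,s)-r^*(s))ds$ belongs to $\cS^2$. It is thus a supermartingale, and by \eqref{sko} it is a martingale on $[t,\tau_t^\circ]$. Since $Y\ge L$, $Y(T)=\xi(T)$ and $Y(\tau^\circ_t)=L(\tau^\circ_t)$ on $\{\tau^\circ_t<T\}$, optional sampling gives \eqref{consistent} and the optimality of $\tau_t^\circ$.
\end{proof}

\begin{remark}
No such correction exists in general for a Brownian reference point, since \eqref{consistent} would make $Y$ a semimartingale. Take $f=0$, $\xi(t)=W(t)$ and the obstacle of Theorem \ref{main}. For each fixed $\tau$, the martingale representation of $\one_{\{\tau=T\}}$ shows that
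\[
t\mapsto\E\big[L(\tau)\one_{\{\tau<T\}}+W(t)\one_{\{\tau=T\}}\big]
\]
is absolutely continuous, with a derivative of norm at most $1/2$ in $L^2[0,T]$. Nevertheless, the value $t\mapsto\sup_{\tau\ge t}J(t,\tau)$ has infinite variation on every interval $[0,u]$ with $u>0$.
\end{remark}

\end{document}
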